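# The Limits of Vertex Sampling: Minimax Regret of Linear Data Mixing under Unequal Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

LinMix selects a pretraining data mix by fitting a linear model to proxy runs at random vertices of the capped simplex. Its optimality guarantee covers equal caps, non-adaptive designs, and the error of the fitted coefficients. We ask how many runs another method could save when the goal is to select a good mix. We assume a linear outcome, Gaussian noise, and proxy runs that obey the caps, whose sum we denote by $\kappa$. For every cap vector with $\kappa\ge2$ and $m\ge12d$ runs on $d$ domains, we determine the minimax regret of adaptive and of non-adaptive methods up to universal constants. For $\kappa\ge3$ and $m\gtrsim\kappa d\log d$, we also determine the worst-case regret of LinMix, with high probability over its design. In this regime, no method matches that regret with fewer than $\Omega(m/\kappa)$ runs, and we construct caps on which $O(m/\kappa)$ runs suffice. On the same caps, exactly D-optimal designs need $\Omega(\kappa^{1/2})$ times the optimal number of runs and exactly A-optimal designs $\Omega(\kappa^{1/4})$ times. The best non-adaptive design loses only a factor $\Theta(\log\kappa)$.

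## 1 Introduction

Regression-based data mixing trains small proxy models on different mixes and uses their scores to choose the mix for a large model (Liu et al., 2025). Each domain has a cap on its weight, because its data can be repeated only a few times. Baniecki et al. (2026) propose LinMix, which builds each proxy mix by filling domains to their caps in a uniformly random order. They prove that its expected information matrix is A-, D-, and E-optimal when all caps are equal.

Their analysis leaves three matters open. Caps are proportional to domain sizes, so they are far from equal in practice. Later proxy runs could adapt to the outcomes of earlier ones. Finally, the guarantee concerns the coefficients, whereas the product of data mixing is a single mix.

**Mix selection.** We treat the three matters together by measuring a method by its *regret*, the gap between the best feasible mix and the selected one. We keep the linear model of Baniecki et al. (2026), take the noise to be Gaussian, and consider the worst case over the coefficients. This is a pure exploration problem for linear bandits. Even for equal caps, the bounds of Maiti et al. (2026) leave a logarithmic gap in its complexity.

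**Contributions.** Let $\kappa$ be the sum of the caps.

- For all caps with $\kappa\ge2$ and $m\ge12d$ runs, we give explicit formulas for the adaptive and non-adaptive minimax regret, up to universal constants (Theorem 1).
- For all caps with $\kappa\ge3$ and $m\gtrsim\kappa d\log d$, we give a third formula for LinMix, valid with high probability (Theorem 2). It rests on a lower bound for the information matrix of the random greedy fill that needs no symmetry among the caps (Proposition 1).
- Under these conditions, the largest factor by which the runs of LinMix can be reduced is $\Theta(\kappa)$. Replacing its design by an exactly D- or A-optimal one can still leave a factor polynomial in $\kappa$ (Theorem 3).

## 2 Background

There are $d$ domains with caps $u_k\in(0,1]$ and $\kappa:=\sum_k u_k\ge2$. When no cap is clipped at one, $\kappa$ is the up-sampling factor of Baniecki et al. (2026). Proxy and target mixes lie in
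$$\mathcal P:=\Big\{\pi\in\mathbb R^d:\ 0\le\pi_k\le u_k,\ \sum_k\pi_k=1\Big\}.$$
Run $i$ returns $y_i=\langle\beta,\pi_i\rangle+\xi_i$, where $\beta\in\mathbb R^d$ is unknown and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants only.

**Sampling $\Pi$.** The design $\Pi$ has the mixes $\pi_1,\dots,\pi_m$ as rows. A method is *non-adaptive* if it chooses $\Pi$, possibly at random, before seeing any outcome. An *adaptive* method may choose each mix from the earlier outcomes.

The *greedy fill* of an ordering gives each domain in turn the smaller of its cap and the remaining budget. LinMix uses independent uniform orderings in odd runs and their reversals in even runs. A distribution on $\mathcal P$ with information matrix $H=\mathbb E[\pi\pi^\top]$ is *D-optimal* if it maximizes $\det H$, and *A-optimal* if it minimizes $\operatorname{tr}H^{-1}$.

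**Selecting $\hat\pi$.** After at most $m$ runs, a method outputs $\hat\pi\in\mathcal P$. LinMix outputs a maximizer of $\langle\hat\beta,\pi\rangle$, where $\hat\beta$ is the least squares estimate. The *worst-case regret* of a method is
$$\sup_{\beta\in\mathbb R^d}\ \mathbb E\Big[\max_{\pi\in\mathcal P}\langle\beta,\pi-\hat\pi\rangle\Big].$$
We write $R_{\rm ad}(m)$ and $R_{\rm fix}(m)$ for its infimum over adaptive and non-adaptive methods. We write $R_{\rm lin}(\Pi)$ for its value for LinMix, conditional on the design.

## 3 Data Mixing as Mix Selection

We describe a mix by its *fill levels* $x_k:=\pi_k/u_k$, which lie in
$$\mathcal X:=\Big\{x\in[0,1]^d:\ \sum_k u_kx_k\le1\Big\}.$$
With $\bar\beta:=\langle\beta,u\rangle/\kappa$ and $\theta_k:=u_k(\beta_k-\bar\beta)$, every mix satisfies $\langle\beta,\pi\rangle=\bar\beta+\langle\theta,x\rangle$.

Let $\ell(x):=\ln(8/x)$. Three concave programs govern the problem, with all summands read as zero at $x_k=0$:
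$$\Phi_{\rm ad}:=\max_{x\in\mathcal X}\sum_k\sqrt{x_k},\qquad
\Phi_{\rm fix}:=\max_{x\in\mathcal X}\sum_k\sqrt{x_k\,\ell(x_k)},\qquad
\Phi_{\rm lin}:=\sqrt\kappa\,\max_{x\in\mathcal X}\sum_k x_k\sqrt{\ell(x_k)}.$$

> **Theorem 1 (Minimax regret under arbitrary caps).** For all caps with $\kappa\ge2$ and all $m\ge12d$,
> $$R_{\rm ad}(m)\asymp\frac{\sigma\,\Phi_{\rm ad}}{\sqrt m},\qquad R_{\rm fix}(m)\asymp\frac{\sigma\,\Phi_{\rm fix}}{\sqrt m}.$$
> The lower bounds hold for every $m\ge1$. The adaptive rate is attained with at most $\log_2\kappa$ batches of runs. All proofs are in Appendix B.

The first program is solved by $x_k=\min(1,t^2/u_k^2)$, where $t$ exhausts the budget. Selection therefore calls for visiting small domains far more often than large ones. LinMix visits every domain with probability $O(1/\kappa)$. The next result shows that it does collect the information that a visit rate of $1/\kappa$ suggests, however irregular the caps are.

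> **Proposition 1 (Information in the random greedy fill).** For all caps with $\kappa\ge3$ and all $\beta\in\mathbb R^d$, the greedy fill $\pi$ of a uniform ordering satisfies
> $$\mathbb E\langle\beta,\pi\rangle^2\ \gtrsim\ \bar\beta^2+\frac1\kappa\sum_k u_k^2(\beta_k-\bar\beta)^2 .$$

> **Theorem 2 (Regret of LinMix under arbitrary caps).** There is a universal $C_0\ge12$ with the following property. Let $\kappa\ge3$, $\delta\in(0,1)$, and $m\ge C_0\kappa d\ln(d/\delta)$. With probability at least $1-\delta$ over $\Pi$,
> $$R_{\rm lin}(\Pi)\asymp\frac{\sigma\,\Phi_{\rm lin}}{\sqrt m}.$$
> On this event, the lower bound holds for every selection rule applied to $\Pi$.

## 4 Examples

Define the *overhead* of a method as the square of its worst-case regret divided by $R_{\rm ad}(m)^2$. For LinMix we use $R_{\rm lin}(\Pi)$. Since regret scales as $m^{-1/2}$, the overhead is, up to constants, the factor in runs that an optimal method saves.

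### 4.1 Zipfian priors

> **Corollary 1 (Rates under a Zipfian prior).** Let $u_k\propto k^{-s}$ with $0\le s\le1$, and let $K:=\max(1,du_d)$. Then
> $$\Phi_{\rm ad}^2\asymp\frac{d^2}{K},\qquad\Phi_{\rm fix}^2\asymp\frac{d^2\ln(8K)}{K},\qquad\Phi_{\rm lin}^2\asymp\frac{\kappa d^2\ln(8K)}{K^2}.$$

Assume the conditions of Theorem 2. Equal caps give $K=\kappa$. There LinMix is rate-optimal among non-adaptive methods, and adaptivity saves a factor $\Theta(\log\kappa)$. At $s=1$ we have $du_d=u_1\le1$, so $K=1$. There adaptivity saves only a constant over the best fixed design, while LinMix has overhead $\Theta(\kappa)$.

### 4.2 Classical optimal designs do not close the gap

> **Theorem 3 (How far vertex sampling can be improved).** Let $m\ge12d$. For the claims about LinMix, assume the conditions and the event of Theorem 2.
>
> (i) For all caps with $\kappa\ge2$, the best non-adaptive method has overhead $O(\log\kappa)$. For all caps with $\kappa\ge3$, LinMix has overhead $O(\kappa)$.
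>
> (ii) For integers $b\ge2$ and $g\ge1$, take $b^2g$ large domains with cap $1/g$ and $bg$ small domains with cap $1/(bg)$, so that $\kappa=b^2+1$. The overheads are as follows, and the lower bounds hold for every selection rule.
>
> | Proxy mixes | Overhead |
> |---|---|
> | LinMix | $\Theta(\kappa)$ |
> | drawn from any D-optimal distribution | $\Omega(\kappa^{1/2})$ |
> | drawn from any A-optimal distribution | $\Omega(\kappa^{1/4})$ |
> | best non-adaptive design | $\Theta(\log\kappa)$ |

The parameter $g$ is free, so the separations persist for arbitrarily fine domains. The $bg$ small domains fit into the target mix together, and each of them poses its own keep-or-drop decision. Classical criteria spend almost all of the proxy budget on the more numerous large domains, of which only a $1/b^2$ fraction can be kept.

## 5 Theoretical Analysis

The lower bounds make domain $k$ valuable with probability proportional to $x_k$ (Appendix B.1). The budget constraint limits how often a method can visit each domain, whether or not it adapts. A non-adaptive method must also overcome prior odds of order $1/x_k$ without returning to promising domains, which costs the factor $\ell(x_k)$.

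The upper bounds pack domains into bins and measure each bin with a Hadamard design (Appendix B.2). The adaptive method repeatedly discards the worse half of each class of similarly sized domains. An exchange argument moves the weight of discarded domains onto survivors, so no union bound is needed.

The difficulty in Proposition 1 is that the fill stops at a random, partially filled domain, which couples all coordinates (Appendix B.3). When small caps carry at least half of $\kappa$, a martingale argument controls this effect. Otherwise, a bounded number of large domains can end the fill at a time of our choosing, and comparing two such times isolates the contribution of the small ones.

## 6 Conclusion

Under a linear law and with enough proxy runs, LinMix is within a factor $O(\kappa)$ in runs of every method, for all caps with $\kappa\ge3$. For bounded $\kappa$ it is therefore minimax rate-optimal, regardless of the number or imbalance of the domains. The dependence on $\kappa$ is tight, and exact D- or A-optimality does not remove it. Appendix C lists the limitations of these results.

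## References

- P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
- H. Baniecki, P. Biecek, M. Pawelczyk. LinMix: Data mixing as linear domain attribution. arXiv:2610.37390, 2026.
- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- K. Chandak, V. Tkachuk, X. Tan, C. Szepesvári. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
- E. Coffman, M. Garey, D. Johnson, R. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM J. Comput.*, 1980.
- E. Even-Dar, S. Mannor, Y. Mansour. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*, 2002.
- H. Hotelling. Some improvements in weighing and other experimental techniques. *Ann. Math. Statist.*, 1944.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. *NeurIPS*, 2020.
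- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- Q. Liu et al. RegMix: Data mixture as regression for language model pre-training. *ICLR*, 2025.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. *COLT*, 2026. arXiv:2605.15663.
- Y. Mao, H. Du. Data mixing as mixture experiment. arXiv:2608.23922, 2026.
- B. O'Neill. A problem of rights arbitration from the Talmud. *Math. Social Sci.*, 1982.
- G. Owen. Multilinear extensions of games. *Management Sci.*, 1972.
- I. Rejwan, Y. Mansour. Top-$k$ combinatorial bandits with full-bandit feedback. *ALT*, 2020.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. *ICML*, 2014.

## Appendix A: Related Work

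**Design of mixing experiments.** Baniecki et al. (2026) optimize the precision of domain attributions, and Mao and Du (2026) compute designs that minimize average prediction variance. We study the regret of the selected mix.

**Pure exploration.** The closest work is Maiti et al. (2026). Building on Katz-Samuels et al. (2020), they characterize fixed designs on a general action set by a Gaussian width minimized over designs. Chandak et al. (2026) extend this to offline data. That selection needs its own design criterion is a lesson of this literature. The non-adaptive half of Theorem 1 can be read as an explicit evaluation of the width on capped simplices. The width does not determine the adaptive rate in general, as Maiti et al. show.

For equal caps $1/q$ with integer $q\le d/21$, the vertices of $\mathcal P$ correspond to $q$-subsets. At accuracy $\varepsilon$ and constant confidence, Maiti et al. prove an adaptive lower bound of order $qd/\varepsilon^2$ samples and a non-adaptive upper bound of order $qd\log(d/q)/\varepsilon^2$. Theorem 1, Corollary 1, and Remark 1 show that each is tight for its own class of methods, in expected regret and for small $\varepsilon$.

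**Techniques.** Our lower bounds follow the coordinatewise method of Assouad (1983), and Maiti et al. use a related localized argument. Halving is due to Even-Dar et al. (2002), and Zhou et al. (2014) use elimination for the average value of the top $q$ arms. Hadamard weighing goes back to Hotelling (1944) and was applied to subset feedback by Rejwan and Mansour (2020). Our packing step is the shelf argument of Coffman et al. (1980). The greedy fill underlies the random arrival rule of O'Neill (1982), and representing a random order by independent arrival times is standard in cooperative game theory (Owen, 1972).

## Appendix B: Proofs

For a vector $w$ and a set $S$ of domains, write $w(S):=\sum_{k\in S}w_k$. Let $N_k:=\sum_i\pi_{ik}/u_k$ be the total exposure of domain $k$, and let $\psi(x):=\sqrt{x\,\ell(x)}$. The functions $\sqrt x$, $\psi(x)$, and $x\sqrt{\ell(x)}$ are increasing and concave on $[0,1]$. The first two have infinite slope at zero, so the maximizers defining $\Phi_{\rm ad}$ and $\Phi_{\rm fix}$ have positive entries.

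### B.1 Lower bounds

> **Lemma 1 (Exposure limits selection).** Let $\kappa\ge2$.
>
> (a) Every adaptive method has worst-case regret $\gtrsim\sigma\Phi_{\rm ad}/\sqrt m$.
>
> (b) Suppose a non-adaptive method has $\mathbb EN_k\le n_k$ for all $k$, where $n_k>0$. Then for every $x\in\mathcal X$, its worst-case regret is $\gtrsim\sigma\sum_k x_k\sqrt{\ell(x_k)/n_k}$.

*Proof.* *The prior.* Fix $x\in\mathcal X$ and gaps $\Delta_k\ge0$, and let $q_k:=x_k/8$. Split the domains into three groups: the longest prefix of total cap at most one, the next domain, and the rest. The complement of each group has total cap at least one. Let $A$ be a group carrying at least a third of $\sum_kq_k\Delta_k$, with any domains having $x_k=0$ removed.

Set $\beta_k=0$ outside $A$. Independently for $k\in A$, let $u_k\beta_k$ equal $\Delta_k$ with probability $q_k$ and $-\Delta_k$ otherwise.

*The best mix.* Let $W$ be the total cap of the positive domains. Fill each of them to level $1/\max(1,W)$ and place the remaining budget outside $A$. Given that $k$ is positive, $\max(1,W)$ has mean at most $1+\sum_ju_jq_j\le9/8$. By Jensen's inequality, the best mix has expected value at least $\frac89\sum_{k\in A}q_k\Delta_k$.

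*The selected mix.* Let $P_k^\pm$ be the law of the transcript and output given the sign of $\beta_k$, and let $\hat x$ be the fill levels of $\hat\pi$. The Bayes regret is at least
$$\sum_{k\in A}q_k\Delta_k\Big(\frac89-g_k\Big),\qquad g_k:=\mathbb E_k^+\hat x_k-\frac{1-q_k}{q_k}\,\mathbb E_k^-\hat x_k.\tag{1}$$
Flipping the sign shifts the mean of run $i$ by $2\Delta_k\pi_{ik}/u_k$. Apply the chain rule conditionally on the other signs, then use the convexity of relative entropy and $\pi_{ik}/u_k\le1$. This gives
$$\mathrm{KL}(P_k^\pm\,\|\,P_k^\mp)\le2\Delta_k^2\,\mathbb E_k^\pm N_k/\sigma^2.\tag{2}$$

*Part (a).* Let $x$ attain $\Phi_{\rm ad}$, and set $\Delta_k:=\sigma/(8\sqrt{mx_k})$. Under the prior, $p_k:=\mathbb EN_k/m$ defines a point of $\mathcal X$, and $\mathbb E_k^-N_k\le\frac87mp_k$. By Pinsker's inequality and (2),
$$g_k\le\mathrm{TV}(P_k^+,P_k^-)\le\frac{\Delta_k}{\sigma}\sqrt{\mathbb E_k^-N_k}\le\frac17\sqrt{p_k/x_k}.$$
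Since $\sum_k\sqrt{p_k}\le\Phi_{\rm ad}$, expression (1) is at least $\big(\frac8{27}-\frac17\big)\sigma\Phi_{\rm ad}/(64\sqrt m)$.

*Part (b).* Set $\Delta_k^2:=\sigma^2\ell(x_k)/(4n_k)$ where $x_k>0$, and let $\lambda:=\ell(x_k)=\ln(1/q_k)>1$. The design does not depend on $\beta$, so (2) gives $\mathrm{KL}(P_k^+\|P_k^-)\le\lambda/2$. The variational formula for relative entropy yields
$$\lambda\,\mathbb E_k^+\hat x_k\le\frac\lambda2+\ln\mathbb E_k^-e^{\lambda\hat x_k}\le\frac\lambda2+(e^\lambda-1)\,\mathbb E_k^-\hat x_k.$$
As $e^\lambda-1=(1-q_k)/q_k$ and $\lambda>1$, we get $g_k\le1/2$. Substituting into (1) proves the claim. ∎

### B.2 Optimal methods

> **Lemma 2 (Packed Hadamard design).** Let $\kappa\ge2$, and let $n_k>0$ be given for $k\in S$. There is a fixed design with at most
> $$16\Big(\max_{k\in S}n_k+\sum_{k\in S}u_kn_k\Big)+2|S|$$
> runs that gives an unbiased Gaussian estimate of each $\theta_k$, $k\in S$, with variance at most $\sigma^2/n_k$.

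*Proof.* For a set $U$ with $u(U)\le2$, the mix with weights $\frac12u_k\mathbf 1[k\in U]+(1-\frac12u(U))u_k/\kappa$ lies in $\mathcal P$. Its mean outcome is $\bar\beta+\theta(U)/2$.

Sort $S$ by decreasing $n_k$ and cut it into consecutive bins, closing a bin once its total cap reaches one. Every bin has total cap below two. For a bin $B$, take a Sylvester–Hadamard matrix $(h_{ik})$ of order $h$ with $|B|<h\le2|B|$, and assign distinct nonconstant columns to its domains. In run $i$, use $U=\{k\in B:h_{ik}=1\}$. By orthogonality, $\frac4h\sum_ih_{ik}y_i$ has mean $\theta_k$ and variance $16\sigma^2/h$.

Repeat this block $\lceil16n_B/h\rceil$ times, where $n_B:=\max_{k\in B}n_k$. This takes at most $16n_B+2|B|$ runs. For each bin after the first, $n_B$ is at most the sum of $u_kn_k$ over the preceding bin. Summing over bins gives the bound. ∎

> **Lemma 3 (Regret of the plug-in mix).** Suppose each $e_k:=\hat\theta_k-\theta_k$ is a centered Gaussian with variance at most $s_k^2$. A mix maximizing $\langle\hat\theta,x\rangle$ has expected regret at most $\sqrt2\max_{x\in\mathcal X}\sum_ks_kx_k\sqrt{\ell(x_k)}$.

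*Proof.* Let $x^\star$ and $\hat x$ be the fill levels of the best and the selected mix. The regret is at most $\langle e,\hat x-x^\star\rangle$, whose mean is $\sum_k\mathbb E[e_k\hat x_k]$. Let $x:=\mathbb E\hat x\in\mathcal X$. For $x_k>0$ and $\lambda>0$, Jensen's inequality under the density $\hat x_k/x_k$ gives
$$\exp\big(\lambda\,\mathbb E[e_k\hat x_k]/x_k\big)\le\mathbb E[e^{\lambda e_k}]/x_k\le e^{\lambda^2s_k^2/2}/x_k.$$
Optimizing $\lambda$ gives $\mathbb E[e_k\hat x_k]\le s_kx_k\sqrt{2\ln(1/x_k)}$. ∎

**Proof of Theorem 1.** Let $p$ attain $\Phi_{\rm fix}$.

*Lower bounds.* The adaptive bound is Lemma 1(a). For a non-adaptive method, apply Lemma 1(b) with $x_k=\frac12(p_k+\mathbb EN_k/m)$ and $n_k=2mx_k$. The resulting bound is $\sigma\sum_k\psi(x_k)/\sqrt{2m}$, and $\psi(x_k)\ge\psi(p_k)/2$ by concavity.

*Non-adaptive upper bound.* Apply Lemma 2 with $n_k=mp_k/64$, which takes at most $m/2+2d\le m$ runs. By Lemma 3, it suffices to bound $\sum_kx_k\sqrt{\ell(x_k)/p_k}$ for $x\in\mathcal X$.

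A term with $x_k\le p_k$ is at most $\psi(p_k)$. A term with $x_k>p_k$ is at most $x_k\psi(p_k)/p_k$. Since $\ell>2$, we have $\psi(z)/(4z)\le\psi'(z)\le\psi(z)/(2z)$. First-order optimality of $p$ then gives
$$\sum_kx_k\frac{\psi(p_k)}{p_k}\le4\sum_kx_k\psi'(p_k)\le4\sum_kp_k\psi'(p_k)\le2\Phi_{\rm fix}.$$
The whole sum is therefore at most $3\Phi_{\rm fix}$.

*Adaptive method.* Let $t>0$ solve $\sum_ku_k\min(1,t^2/u_k^2)=1$, and let $S_0:=\{k:u_k\le t\}$. Then $t^2\sum_{k\notin S_0}1/u_k=1-u(S_0)$. The point $x_k=\min(1,t^2/u_k^2)$ shows that
$$\Phi_{\rm ad}\ge|S_0|+\frac{1-u(S_0)}t\ge\max\big(|S_0|,1/t\big).\tag{3}$$
For $j\ge0$, let $v_j:=2^jt$ and define the class $G_j:=\{k:v_j<u_k\le2v_j\}$. A nonempty class has $v_j<1$. Put $M:=m/3264$ and $\eta:=\sigma/(t\sqrt M)$.

All domains start active. Call $G_j$ *crowded* if it has at least $16/v_j$ active domains. The method has two stages.

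1. In rounds $r=0,1,\dots$, while some class is crowded, apply Lemma 2 to the active domains of the crowded classes with $n_k=Mt^2(16/9)^r/u_k^2$. This estimates $\beta_k-\bar\beta$ with standard deviation at most $\eta_r:=(3/4)^r\eta$. In a crowded class with $a$ active domains, keep the $\lfloor a/2\rfloor$ with the highest estimates.
2. Apply Lemma 2 once more, with $n_k=M$ on $S_0$ and $n_k=Mt^22^j/u_k^2$ on the active part of $G_j$. Output the best estimated mix supported on the active domains.

*Number of runs.* A class that is crowded in round $r$ has been halved $r$ times. Since $\sum_j|G_j|/v_j\le2/t^2$, round $r$ has $\sum_ku_kn_k\le2M(8/9)^r$. This sum also bounds $\max_kn_k$, because a crowded class has active cap at least $16$ and its $n_k$ differ by a factor of at most $4$. Stage 1 thus takes at most $576M+4d$ runs.

In stage 2, class $G_j$ has active cap at most $32$ and $n_k\le M2^{-j}$. This stage takes at most $1056M+2d$ runs, so the total is at most $m/2+6d\le m$. As $|G_j|\le\kappa/v_j$, round $r$ occurs only if $2^r\le\kappa/16$. There are therefore at most $\log_2\kappa$ batches.

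*Loss in stage 1.* Condition on the history before round $r$. Let $\pi^\star$ be an optimal greedy fill of the active domains. Consider a crowded class $G_j$ with $a$ active domains and weight $\omega_j$ under $\pi^\star$.

The support of $\pi^\star$ meets this class in at most $1/v_j+1\le a/8$ domains. Hence at least $a/4$ survivors lie outside the support. Spread the weight of the discarded domains evenly over these survivors. Each receives at most $4/a<v_j$, so the new mix is feasible.

Let $e_k$ be the error in the estimate of $\beta_k-\bar\beta$. If $i$ is discarded and $k$ survives, then $\beta_i-\beta_k\le|e_i|+|e_k|$. The loss in this class is thus at most
$$\sum_i\pi_i^\star|e_i|+\frac{4\omega_j}a\sum_k|e_k|,$$
where both sums range over its $a$ active domains. Its mean is at most $5\omega_j\eta_r$. Summing over classes and rounds, the best active value drops by at most $20\eta$ in expectation.

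*Loss in stage 2.* The loss is at most the sum of $|\hat\theta_k-\theta_k|$ over active domains. Its mean is at most $|S_0|\sigma/\sqrt M+32\eta\sum_j2^{-j/2}$. By (3), both stages lose $\lesssim\sigma\Phi_{\rm ad}/\sqrt m$. ∎

**Remark 1 (Vertices suffice).** Both rates are attainable with vertex runs alone once $m\gtrsim d\log\kappa$. In a batch of $m'$ runs, write each mix as the mean of a random vertex $v_i$, so that $\Pi^\top\Pi\preceq\Gamma:=\sum_i\mathbb E[v_iv_i^\top]$. Batson et al. (2012) show that any finite sum $\Gamma$ of positive rank-one $d\times d$ matrices has a nonnegative reweighting with at most $4d$ terms that lies between $\Gamma$ and $9\Gamma$. Evaluating at the all-ones vector shows that the new weights sum to at most $9m'$. Rounding them up gives at most $9m'+4d$ vertex runs whose Gram matrix dominates $\Pi^\top\Pi$. Least squares then meets the variance bounds of Lemma 2.

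### B.3 The random greedy fill

Order the domains by independent uniform arrival times $T_k\in[0,1]$. Write
$$w_S(t):=\sum_{k\in S}w_k\mathbf 1[T_k\le t],\qquad|w|_S:=\Big(\sum_{k\in S}w_k^2\Big)^{1/2},\qquad\|Y\|:=(\mathbb EY^2)^{1/2}.$$
If the fill ends at time $t$, then $\sum_{k\in S}w_kx_k$ lies between $w_S(t-)$ and $w_S(t)$. We use this fact repeatedly.

> **Lemma 4 (Arrival estimates).**
>
> (a) If $h\le5/6$ and $t_0+h\le1$, then $\big\|\sup_{0\le t\le h}|w_S(t_0+t)-w_S(t_0)|\big\|\le5\sqrt h\,|w|_S+h|w(S)|$.
>
> (b) Suppose the caps in $S$ are at most $\epsilon\le1$ and $t\,u(S)\le2$. For any constant $a$, the variable $Y=a+w_S(t)$ satisfies $\big\|Y\,\mathbf 1[|u_S(t)-t\,u(S)|\ge\frac14]\big\|\le15\sqrt\epsilon\,\|Y\|$.
>
> (c) If $u(S)>1$, $k\notin S$, and $0<h\le1$, then $\Pr[1-h\le u_S(T_k)<1]\le(h+\max_{j\in S}u_j)/(u(S)-1)$.

*Proof.* *Part (a).* The law of the increments does not depend on $t_0$, so let $t_0=0$. The process $(w_S(t)-t\,w(S))/(1-t)$ is a martingale with variance $|w|_S^2\,t/(1-t)$. Apply Doob's $L^2$ inequality and $2\sqrt6\le5$.

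*Part (b).* Let $V:=u_S(t)-t\,u(S)$ and $Y_0:=Y-\mathbb EY$. Then $\mathbb EV^2\le2\epsilon$. Expanding in the independent centered indicators gives
$$\mathbb E[Y_0^2V^2]\le\mathbb EY_0^2\,\mathbb EV^2+2(\mathbb E[Y_0V])^2+\epsilon^2\,\mathbb EY_0^2\le7\epsilon\,\mathbb EY_0^2.$$
Hence $\mathbb E[Y^2V^2]\le14\epsilon\,\mathbb EY^2$. The indicator is at most $16V^2$, which gives the claim.

*Part (c).* The probability equals the expected time that $u_S$ spends in $[1-h,1)$. While $u_S(t)<1$, its compensator grows at rate $(u(S)-u_S(t))/(1-t)\ge u(S)-1$. The jumps that start in the window total at most $h+\max_{j\in S}u_j$. Comparing expectations proves the bound. ∎

**Proof of Proposition 1.** Let $f:=\langle\beta,\pi\rangle$ and fix $\epsilon:=10^{-6}$. We find a number $a$ such that $w_k:=u_k(\beta_k-a)$ satisfies
$$\|f\|\gtrsim|a|+\frac{|w([d])|}{\kappa}+\frac{|w|_{[d]}}{\sqrt\kappa}.\tag{4}$$
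This suffices, because $\bar\beta-a=w([d])/\kappa$, $\theta=w-(\bar\beta-a)u$, and $\sum_ku_k^2\le\kappa$. Note that $f=a+\sum_kw_kx_k$.

In each case below we choose a set $C$ with $u(C)\ge\kappa/2\ge3/2$ and denote its complement by $\bar C$. Let $f_C$ be the value of the greedy fill that skips the domains in $\bar C$.

**Case 1: the set $C=\{k:u_k\le\epsilon\}$ has $K:=u(C)\ge\kappa/2$.** Choose $a$ so that $w(C)=0$. Let $\alpha:=|w|_C/\sqrt K$ and $t_1:=5/(4K)\le5/6$. Let $\tau$ be the first time at which $u_C\ge1$, let $J$ be the domain arriving at $\tau$, and put $\tau':=\min(\tau,t_1)$.

*The stopped sum.* The variable $Z:=w_C(\tau')/(1-\tau')$ is a stopped bounded martingale with mean zero. Its second moment is the expected sum of squared jumps, so $\mathbb EZ^2\ge\sum_{k\in C}w_k^2\Pr[T_k\le\tau']$. By Markov's inequality,
$$\Pr[T_k\le\tau']\ge\Pr\big[T_k\le\tfrac1{2K}\big]\,\Pr\big[u_{C\setminus\{k\}}(\tfrac1{2K})<1\big]\ge\frac1{4K}.$$
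Thus $\|Z\|\ge\alpha/2$. For $W:=a+w_C(\tau')$ we have $\mathbb E[WZ]=\mathbb E[(1-\tau')Z^2]\ge\|Z\|^2/6$, so $\|Z\|\le6\|W\|$. Also $|a|\le\|W\|+\|Z\|$. Together these give
$$\|W\|\ge(|a|+\alpha)/19.$$

*Boundary effects.* On $\{\tau>t_1\}$ we have $W=a+w_C(t_1)$ and $u_C(t_1)<t_1K-\frac14$. Lemma 4(b) gives $\|W\mathbf 1[\tau>t_1]\|\le17\sqrt\epsilon\,(|a|+\alpha)$. With $Y=1$, it also gives $\Pr[\tau>t_1]\le225\epsilon$.

On $\{\tau\le t_1\}$ we have $|f_C-W|\le|w_J|$. Lemma 4(c), with $S=C\setminus\{k\}$ and $h=u_k$, gives $\Pr[J=k]\le8\epsilon/K$. Hence $\|w_J\|\le3\sqrt\epsilon\,\alpha$, and
$$\|f_C\mathbf 1[\tau\le t_1]\|\ge\big(\tfrac1{19}-20\sqrt\epsilon\big)(|a|+\alpha)\ge(|a|+\alpha)/40.$$
Since $|\bar C|\le K/\epsilon$, all of $\bar C$ arrives after $t_1$ with probability $(1-t_1)^{|\bar C|}\ge e^{-8/\epsilon}$. This event is independent of the arrivals in $C$, and together with $\tau\le t_1$ it implies $f=f_C$. Therefore
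$$\|f\|\gtrsim|a|+\alpha.\tag{5}$$

*The remaining domains.* For $k\in\bar C$, let $E_k$ be the event that $T_k\le\frac1{8K}$, the rest of $\bar C$ arrives after $t_1$, $u_C(\frac1{8K})\le\frac12$, and $\tau\le t_1$. These events are disjoint, and
$$\Pr[E_k]\ge\tfrac1{8K}\,e^{-8/\epsilon}\big(\tfrac34-225\epsilon\big)\gtrsim1/\kappa.$$
On $E_k$ we have $x_k\ge1/2$, so $|w_k|/2\le|f|+|a|+\sup_{t\le t_1}|w_C(t)|$. Square this inequality, integrate over $E_k$, and sum over $k$. Lemma 4(a) and (5) give $|w|_{\bar C}/\sqrt\kappa\lesssim\|f\|$. Finally, $|w([d])|=|w(\bar C)|\le\sqrt{\kappa/\epsilon}\,|w|_{\bar C}$, which proves (4).

**Case 2: the set $C=\{k:u_k>\epsilon\}$ has $u(C)>\kappa/2$.** Take $a=0$. Here $\kappa/2\le|C|\le\kappa/\epsilon$. Let $F$ be the first $n:=\min(|C|,2/\epsilon)$ domains of $C$ to arrive, so that $u(F)\ge3/2$. Define
$$B:=\max_{k\in F}|\beta_k|,\qquad\alpha:=\|B\|,\qquad\gamma:=\frac{|w|_{\bar C}}{\sqrt\kappa}+\frac{|w(\bar C)|}\kappa.$$
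The first arrival in $C$ is uniform, so $\alpha^2\ge\sum_{k\in C}\beta_k^2/|C|$. By Cauchy–Schwarz, $\alpha\gtrsim|w|_C/\sqrt\kappa+|w(C)|/\kappa$. It remains to show $\|f\|\gtrsim\alpha+\gamma$.

*The large domains alone.* Given $F$, let $D$ be the maximum of $|f_C|$ over its $n!$ orderings. Greedy fills maximize and minimize linear functions, so $|\langle\beta,\pi\rangle|\le D$ for every mix supported on $F$. These mixes include $\pi^\circ$, with weights $u_k/u(F)$. They also include the mixture of $\pi^\circ$ with weight $1-\epsilon/3$ and any single domain of $F$ with weight $\epsilon/3$. Hence $\epsilon B/3\le2D$. Each ordering has probability $1/n!$, so $\|f_C\|\ge c_1\alpha$ for a universal $c_1\in(0,1]$.

*Choosing when the fill ends.* Let $s\in(0,\frac12]$ and $t_0\in\{0,\frac1{2\kappa}\}$. Let $E(t_0)$ be the event that the first $n$ arrivals in $C$ all fall in $[t_0,t_0+s/\kappa]$. Then
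$$\Pr[E(t_0)]\ge\binom{|C|}n\Big(\frac s\kappa\Big)^n\Big(1-\frac1\kappa\Big)^{|C|}\ge\Big(\frac s{2n}\Big)^n\Big(\frac23\Big)^{3/\epsilon}\ge\rho(s)^{-2}$$
for a finite $\rho(s)$ depending only on $s$. The event depends only on the sorted arrival times in $C$. It is therefore independent of the pair consisting of the ordering of $C$ and the arrival times in $\bar C$.

*Ending early.* On $E(0)$, the fill ends by time $s/\kappa$, and $\bar C$ takes at most $u_{\bar C}(s/\kappa)$ of the budget. Thus
$$|f-f_C|\le B\,u_{\bar C}(s/\kappa)+\sup_{t\le s/\kappa}|w_{\bar C}(t)|.$$
We have $\|u_{\bar C}(s/\kappa)\|^2\le s^2+\epsilon s\le s$. Independence and Lemma 4(a) give
$$\rho(s)\|f\|\ge c_1\alpha-5\sqrt s\,(\alpha+\gamma).\tag{6}$$

*Ending late.* Let $t_0=\frac1{2\kappa}$ and $G:=\{u_{\bar C}(t_0)<1\}$. On $E(t_0)\cap G$, every domain arriving before $t_0$ is filled completely, so
$$|f-w_{\bar C}(t_0)|\le B+\sup_{t\le s/\kappa}|w_{\bar C}(t_0+t)-w_{\bar C}(t_0)|.$$
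Moreover, $\|w_{\bar C}(t_0)\|^2=t_0(1-t_0)|w|_{\bar C}^2+t_0^2w(\bar C)^2\ge\gamma^2/8$. By Lemma 4(b), $\|w_{\bar C}(t_0)\mathbf 1_G\|\ge(1-15\sqrt\epsilon)\gamma/\sqrt8\ge\gamma/3$. Independence and Lemma 4(a) give
$$\rho(s)\|f\|\ge\gamma/3-\alpha-5\sqrt s\,\gamma.\tag{7}$$

Adding $c_1/2$ times (7) to (6) yields $\frac32\rho(s)\|f\|\ge(c_1/6-8\sqrt s)(\alpha+\gamma)$. Taking $s=(c_1/100)^2$ completes the proof. ∎

**Proof of Theorem 2.** The odd runs are independent uniform greedy fills, and so are the even runs.

*Lower bound.* Lemma 4(c), with $S=[d]\setminus\{k\}$ and $h=1$, gives $\Pr[\pi_k>0]\le2/(\kappa-2)\le6/\kappa$. Apply the scalar Chernoff bound to odd and even runs separately. With probability at least $1-\delta/2$, we have $N_k\lesssim m/\kappa$ for all $k$. Lemma 1(b), applied to the realized design, gives the bound for every selection rule.

*Upper bound.* The quadratic form $Q(\beta):=\bar\beta^2+\sum_k\theta_k^2/\kappa$ is positive definite. By Cauchy–Schwarz, every mix satisfies $\langle\beta,\pi\rangle^2\le(1+\kappa d)Q(\beta)$.

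We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $d\times d$ matrices have norm at most $L$ and their expected sum is at least $\lambda I$, then their sum is at least $\lambda I/2$ except with probability $de^{-\lambda/(8L)}$. Apply it to the odd runs, in coordinates where $Q$ is the squared Euclidean norm. Here $L=1+\kappa d$, and Proposition 1 gives $\lambda\gtrsim m$.

With probability at least $1-\delta/2$, we obtain $\|\Pi\beta\|_2^2\gtrsim mQ(\beta)$ for all $\beta$. The least squares estimate of the linear functional $\theta_k$ then has variance
$$\sigma^2\sup_{\beta\ne0}\frac{\theta_k(\beta)^2}{\|\Pi\beta\|_2^2}\lesssim\frac{\sigma^2\kappa}m.$$
Lemma 3 finishes the proof. ∎

### B.4 The examples

**Proof of Corollary 1.** Every $x\in\mathcal X$ has $\sum_kx_k\le d/K$. For each of the three increasing concave summands $\varphi$, Jensen's inequality gives $\sum_k\varphi(x_k)\le d\,\varphi(1/K)$. Conversely, $u_k\le2u_d$ for $k\ge d/2$. Setting $x_k=1/(2K)$ on these domains and zero elsewhere is feasible and gives at least $d\,\varphi(1/K)/4$. ∎

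**Proof of Theorem 3.** *Part (i).* Since $x\,\ell(x)\le\ln8$ on $[0,1]$, we have $\Phi_{\rm lin}\le\sqrt{\kappa\ln8}\,\Phi_{\rm ad}$. Also,
$$\psi(x)\le\psi(\max(x,1/\kappa))\le\sqrt{\ln(8\kappa)}\,\big(\sqrt x+\kappa^{-1/2}\big).$$
The constant vector $1/\kappa$ lies in $\mathcal X$, so $\Phi_{\rm fix}\le2\sqrt{\ln(8\kappa)}\,\Phi_{\rm ad}$. Apply Theorems 1 and 2.

*Part (ii), first and last rows.* Let $D:=b^2g$. The fill levels of the large domains sum to at most $g$, so $\Phi_{\rm ad}\le\sqrt{Dg}+bg=2bg$. Filling all small domains gives $\Phi_{\rm lin}\ge\sqrt\kappa\,bg$. Filling each large domain to level $b^{-2}$ gives $\Phi_{\rm fix}\ge bg\sqrt{\ln(8b^2)}$. Part (i) supplies the matching upper bounds.

*Reduction to the weight on small domains.* Consider a distribution with invertible information matrix $H$ and expected total weight $\mu>0$ on the small domains. If every run has this distribution, the average of $\mathbb EN_k$ over small domains is $m\mu$. Apply Lemma 1(b) with $n_k=\mathbb EN_k+m\mu$ and with $x$ the indicator of the small domains. By convexity, the regret is $\gtrsim\sigma bg/\sqrt{m\mu}$, so the overhead is $\gtrsim1/\mu$.

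Let $\Lambda$ be the set of large domains. Since $\sum_{j\in\Lambda}H_{jj}\le(1-\mu)/g$,
$$\sum_{j\in\Lambda}(H^{-1})_{jj}\ge\sum_{j\in\Lambda}\frac1{H_{jj}}\ge\frac{D^2g}{1-\mu}.\tag{8}$$
Let $V$ be the $D\times D$ information matrix obtained by filling a uniform $g$-subset of $\Lambda$. Its eigenvalues are $1/D$ along the all-ones vector and $(b^2-1)/(D(D-1))$ on the orthogonal complement (Baniecki et al., 2026, Theorem 2(i)). In particular, $V\succeq(b^2-1)D^{-2}I$.

*D-optimal designs.* By the equivalence theorem of Kiefer and Wolfowitz (1960), a D-optimal $H$ satisfies $\pi^\top H^{-1}\pi\le d$ for all $\pi\in\mathcal P$. Averaging over the $g$-subsets and using (8) gives
$$(b^2+b)g=d\ge\frac{(b^2-1)g}{1-\mu}.$$
Hence $\mu\le1/b$, and the overhead is $\gtrsim b\asymp\kappa^{1/2}$.

*A-optimal designs.* We compare with an explicit distribution. Let $\nu:=b^{-1/2}$. With probability $1-\nu$, fill a uniform $g$-subset of $\Lambda$. With probability $\nu$, fill each small domain independently with probability $1/2$ and spread the remaining budget evenly over $\Lambda$.

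Let $a$ be the mean of $\beta$ over $\Lambda$. The information matrix $H'$ of this distribution satisfies
$$\beta^\top H'\beta\ge(1-\nu)\,\beta_\Lambda^\top V\beta_\Lambda+\frac{\nu}{4b^2g^2}\sum_{k\notin\Lambda}(\beta_k-a)^2.$$
The right side is block diagonal in the coordinates $\beta_\Lambda$ and $(\beta_k-a)_{k\notin\Lambda}$. Inverting it gives
$$\operatorname{tr}(H'^{-1})\le\frac{D^3}{(b^2-1)(1-\nu)}+bg\Big(\frac1{1-\nu}+\frac{4b^2g^2}\nu\Big)=D^2g\,\big(1+O(b^{-1/2})\big).$$
An A-optimal $H$ has $\operatorname{tr}H^{-1}\le\operatorname{tr}(H'^{-1})$, so (8) forces $\mu\lesssim b^{-1/2}$. Its overhead is $\gtrsim b^{1/2}\asymp\kappa^{1/4}$. ∎

## Appendix C: Limitations

The results assume an exactly linear outcome, Gaussian noise of constant variance, and the same caps for proxy and target mixes. They concern the worst case over $\beta$, so a method may save more on particular coefficients. We analyze LinMix with its linear utility.

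The constants are not optimized, and the one obtained in Proposition 1 is extremely small. Theorem 2 also requires more runs than the swarms of Baniecki et al. (2026) contain. The theorems therefore identify how the possible savings scale with the caps. They do not predict a numerical gain at the up-sampling factors between 3 and 6 used in that work, and we report no pretraining experiments.
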